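# A Short Optimality Proof for Adaptive Frame Methods for Semilinear Elliptic Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Kappei showed that an adaptive wavelet frame method solves monotone semilinear elliptic equations in linear complexity, at the rate of best $N$-term approximation on aggregated trees. We give a short, self-contained proof. As in the original, we assume a decay estimate for the nonlinearity and a computable right-hand side. The stiffness matrix and a projector must be compressible and bounded on the approximation space, and the rate must lie below the limits set by decay and compressibility. We also assume sufficiently precise quadrature at unit cost, a condition which we make explicit. We keep the iteration and replace its building blocks. The significant coefficients of the nonlinear term are predicted from a single threshold given in closed form, and they are computed by the refinement relation alone. Near-best trees are obtained from a conservation identity.

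**Mathematics Subject Classification:** 35J61, 41A25, 42C40, 65J15, 65N12

**Key Words:** Adaptive algorithms, wavelet frames, semilinear elliptic equations, tree approximation, optimal computational complexity

## 1 Introduction

The adaptive wavelet methods of Cohen, Dahmen and DeVore [6, 7] solve linear operator equations with asymptotically optimal work. They have been extended to frames built on overlapping patches [10, 17] and, for Riesz bases, to nonlinear problems [8, 9]. Kappei [14] combined the two extensions. His main result [14, Theorem 6.2] states, under the hypotheses recalled below, that if the solution has frame coefficients which can be approximated on trees at rate $s$, then accuracy $\varepsilon$ is reached with $O(\varepsilon^{-1/s})$ coefficients and operations.

Most of that proof concerns the nonlinear term. Following [8], its significant coefficients are predicted from a nested family of near-best trees, each of which is expanded and then refined layer by layer. The coefficients are computed by the scheme of [1, 2], whose analysis requires well-graded trees, a further grading across patches, and localized dual norms. The near-best trees come from the theorem of Binev and DeVore [3]. Later work includes domain decomposition variants [15] and a simpler residual evaluation [16]. The latter is designed for piecewise polynomial Riesz bases, polynomial nonlinearities and first order systems, and does not yield the frame theorem.

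Our proof replaces these three ingredients.

In the *prediction step*, we use the fact that the current iterate already lives on a tree of the right size, so it need not be approximated again. We refine around each coefficient to a depth determined by its modulus and one threshold. This depth rule is due to [9], where it is applied to thresholded trees and gives estimates in weak $\ell_\tau$ tree spaces, which are smaller than the approximation spaces needed here. We apply it to the whole support. Error and cost are then both controlled by one $\ell_q$ sum, the threshold can be written down, and Hölder's inequality gives the result on the full approximation space.

In the *approximation step*, we run the refinement relation from fine to coarse. This is the familiar transposed multiscale transform, cf. [2, 11, 16]. Our error estimate for it needs no grading of the tree and no localized dual norms.

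For *coarsening*, we use the cost-complexity pruning of [5, 12]; see [13] for its use in tree-sparse approximation. Combined with a doubling search, it gives near-best trees after a few lines of proof. It does so without forming the smallest tree that contains the input, whose size is not controlled by compressibility.

The outer iteration is the one in [14, 17], analyzed by Zarantonello's contraction argument [18]. The matrix-vector product comes from [6, 17], and the verification of the decay estimate from [9]. All of these are proved below. Apart from standard facts on wavelets and Sobolev spaces, the only result we quote is linear-time selection [4].

Section 2 contains the setting and Section 3 the iteration. Section 4 treats coarsening, matrices and prediction, and Section 5 the computation of the predicted coefficients. In Section 6 we prove optimality and compare the statement with that of [14].

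## 2 Frame Discretization

### 2.1 The Equation

Let $\Omega\subset\mathbb R^d$ be a bounded domain and $H=H_0^t(\Omega)$, $t>0$. We consider
$$Au+G(u)=f,\qquad f\in H'. \tag{2.1}$$
Here $A:H\to H'$ is linear, bounded, symmetric and elliptic. The function $G:\mathbb R\to\mathbb R$ is non-decreasing and induces a map $H\to H'$ which is Lipschitz on bounded sets.

### 2.2 Wavelet Frames and Trees

Let $\{\psi_\lambda\}_{\lambda\in L}$ be an aggregated wavelet frame [10, 14, 17], that is, the union of compactly supported biorthogonal wavelet bases on finitely many overlapping patches. Levels are denoted by $|\lambda|\ge j_0\ge0$. The generators (scaling functions) of the patches and their duals are denoted by $\phi_\nu$ and $\tilde\phi_\nu$. We use the following standard properties.

- The operator $S\mathbf v:=\sum_\lambda v_\lambda2^{-t|\lambda|}\psi_\lambda$ is bounded from $\ell_2(L)$ onto $H$.
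- On each patch and level, the generators and their duals are biorthogonal and uniformly $L_2$-stable.
- There are refinement relations $\psi_\lambda=\sum_{\nu'}m_{\lambda\nu'}\phi_{\nu'}$ and $\phi_\nu=\sum_{\nu'}m_{\nu\nu'}\phi_{\nu'}$, with $\nu'$ on the same patch and the next level. The coefficients are bounded, and boundedly many per row and column are nonzero. The indices $\nu'$ which occur form the *mask* of $\lambda$ or $\nu$.

The finitely many indices of level $j_0$ in $L$ are the *roots*. To every other index we assign as its *parent* a fixed index belonging to the parent of its reference cube. Each index then has boundedly many children. A *tree* is a finite subset of $L$ which is closed under taking parents. Such a set is an aggregated tree in the sense of [14]. Conversely, completing an aggregated tree gives a tree in our sense and increases its size by at most a fixed factor.

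Each frame or generator index $\kappa$ has a center $x_\kappa$, and a ball of radius $R2^{-j}$ contains $O((1+R)^d)$ centers of level $j$. Let $B_\kappa$ be the ball about $x_\kappa$ of radius $\omega2^{-|\kappa|}$. We fix $\omega$ so large that the concentric ball with one eighth of this radius contains the supports of the functions indexed by $\kappa$, as well as the centers of its children and of its mask. In particular,
$$B_{\kappa'}\subset B_\kappa\quad\text{if $\kappa'$ is a child of $\kappa$ or lies in its mask.} \tag{2.2}$$
We write $\lambda\sim\mu$ if $B_\lambda\cap B_\mu\neq\emptyset$. Then
$$\#\{\lambda\sim\mu:\ |\lambda|=|\mu|+k\}\lesssim2^{dk},\qquad k\ge0. \tag{2.3}$$

Let $\|\cdot\|$ be the $\ell_2$-norm and $\mathbf v_T$ the restriction of $\mathbf v$ to $T$. We set
$$\sigma_n(\mathbf v):=\min_{T\text{ tree},\ \#T\le n}\|\mathbf v-\mathbf v_T\|,\qquad \|\mathbf v\|_s:=\sup_{n\ge0}\,(n+1)^s\sigma_n(\mathbf v).$$
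Since unions of trees are trees, $\|\cdot\|_s$ is a quasi-norm. The space $\mathcal A^s$ on which it is finite is the space $\mathcal A^s_{\mathcal{AT}}$ of [14].

### 2.3 The Discrete Problem

Put $\mathbf A:=S^*AS$, $\mathbf G(\mathbf v):=S^*G(S\mathbf v)$, $\mathbf f:=S^*f$ and
$$\mathbf R(\mathbf v):=\mathbf{Av}+\mathbf G(\mathbf v)-\mathbf f.$$
Then $\mathbf R(\mathbf u)=\mathbf 0$ if and only if $u=S\mathbf u$ solves (2.1). Throughout, $\mathbf u$ denotes such a vector.

Let $\mathbf P$ be the orthogonal projector onto $(\ker S)^\perp$. As in [14, 17], let $\mathbf Q$ be a bounded projector with $\ker\mathbf Q=\ker S=\ker\mathbf A$. Then $\mathbf{QP}=\mathbf Q$, $\mathbf{PQ}=\mathbf P$ and $S\mathbf Q=S$.

We take over the following assumptions from [14].

**Assumption 2.1** *There are $\gamma>d/2$ and a non-decreasing function $C_G$ such that, for finitely supported $\mathbf v$ and $|\lambda|>j_0$,*
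$$|\mathbf G(\mathbf v)_\lambda|\le C_G(\|\mathbf v\|)\max_{\mu\sim\lambda}|v_\mu|\,2^{-\gamma(|\lambda|-|\mu|)}.$$

This is Assumption 4.1 of [14] in the form in which it is applied there, weakened by using balls in place of supports. Lemma 4.6 gives sufficient conditions for it. We abbreviate
$$q:=d/\gamma<2,\qquad \bar s:=1/q-1/2=(2\gamma-d)/(2d).$$

**Assumption 2.2** *The matrices $\mathbf B=\mathbf A$ and $\mathbf B=\mathbf Q$ are bounded on $\mathcal A^s$ and $s^*$-compressible. The latter means that there are matrices $\mathbf B_j$, $j\ge0$, with at most $\alpha_j2^j$ nonzero entries per column and $\|\mathbf B-\mathbf B_j\|\le C_j$, where $\sum_j\alpha_j<\infty$ and $\sum_jC_j2^{s'j}<\infty$ for all $s'<s^*$.*

**Assumption 2.3** *A routine $\mathbf{RHS}[\eta]$ approximates $\mathbf f$ within $\eta$. If $\mathbf f\in\mathcal A^s$, its cost and output size are $\lesssim1+(\|\mathbf f\|_s/\eta)^{1/s}$.*

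From now on, $0<s<\min\{s^*,\bar s\}$. We count as $O(1)$ each scalar operation and each access to an entry of a stored vector or of $\mathbf B_j$. The same applies to listing the parent, children, mask or same-level neighbors of an index. As usual, the algorithm may use the constants in the assumptions. It uses neither $s$ nor $\|\mathbf u\|_s$.

## 3 The Iterative Scheme

The residual takes values in $\operatorname{ran}\mathbf P$ and depends only on $\mathbf{Pv}$. Since $S$ is onto, it is bounded below on $\operatorname{ran}\mathbf P$. Ellipticity and monotonicity therefore give a constant $c>0$ with
$$\langle\mathbf R(\mathbf v)-\mathbf R(\mathbf w),\mathbf v-\mathbf w\rangle\ge c\,\|\mathbf P(\mathbf v-\mathbf w)\|^2. \tag{3.1}$$
Let $K:=\|\mathbf Q\|\ge1$ and $\varepsilon_0:=K(\|\mathbf f\|+\|\mathbf G(\mathbf 0)\|)/c$. An upper bound within a fixed factor serves equally well. Applying (3.1) to $\mathbf u$ and $\mathbf 0$ gives $\|\mathbf{Pu}\|\le\|\mathbf R(\mathbf 0)\|/c$, so both $\|\mathbf{Pu}\|$ and $\|\mathbf{Qu}\|$ are at most $\varepsilon_0$.

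Choose $\Lambda>c$ such that $\|\mathbf R(\mathbf v)-\mathbf R(\mathbf u)\|\le\Lambda\|\mathbf P(\mathbf v-\mathbf u)\|$ whenever $\|\mathbf{Pv}\|\le3\varepsilon_0$. Put $\alpha:=c/\Lambda^2$ and $\varrho:=(1-c^2/\Lambda^2)^{1/2}$. For such $\mathbf v$, expanding the square and using (3.1) gives
$$\|\mathbf P(\mathbf v-\alpha\mathbf R(\mathbf v)-\mathbf u)\|\le(1-2\alpha c+\alpha^2\Lambda^2)^{1/2}\|\mathbf P(\mathbf v-\mathbf u)\|=\varrho\,\|\mathbf P(\mathbf v-\mathbf u)\|. \tag{3.2}$$

The algorithm uses three routines, constructed in Sections 4 and 5.

- $\mathbf{APPLY}[\eta,\mathbf B,\mathbf v]$ approximates $\mathbf{Bv}$ within $\eta$.
- $\mathbf{EVAL}[\eta,\mathbf v]$ approximates $\mathbf G(\mathbf v)$ within $\eta$, for $\mathbf v$ supported in a given tree.
- $\mathbf{COARSE}[\eta,\mathbf w]$ returns a tree $T$ and the vector $\mathbf w_T$, with $\|\mathbf w-\mathbf w_T\|\le4\eta$.

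**Algorithm 1** $\ \mathbf{SOLVE}[\varepsilon]\to\mathbf u_\varepsilon$

Let $m$ be the least integer with $\varrho^m\le1/(40K)$. Put $\varepsilon_j:=2^{-j}\varepsilon_0$, $\delta_j:=(1-\varrho)\varepsilon_j/(200K)$ and $\mathbf u^0:=\mathbf 0$. For $j=0,1,\dots$, as long as $\varepsilon_j>\varepsilon$, do the following.

1. Set $\mathbf v^0:=\mathbf u^j$ and $\eta:=\delta_j/(3\alpha)$. For $k=0,\dots,m-1$ compute
$$\mathbf r^k:=\mathbf{APPLY}[\eta,\mathbf A,\mathbf v^k]+\mathbf{EVAL}[\eta,\mathbf v^k]-\mathbf{RHS}[\eta],$$
$$\mathbf v^{k+1}:=\mathbf{COARSE}[\delta_j,\mathbf v^k-\alpha\mathbf r^k].$$
2. Compute $\mathbf z^j:=\mathbf{APPLY}[\varepsilon_j/20,\mathbf Q,\mathbf v^m]$ and $\mathbf u^{j+1}:=\mathbf{COARSE}[\varepsilon_j/10,\mathbf z^j]$.

Return the last $\mathbf u^j$ as $\mathbf u_\varepsilon$.

**Lemma 3.1** *The iterates satisfy $\|\mathbf{Qu}-\mathbf u^j\|\le\varepsilon_j$, $\ \|\mathbf{Qu}-\mathbf z^j\|\le\varepsilon_j/10$ and $\|\mathbf v^k\|\le(2+3m)\varepsilon_0$.*

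**Proof:** The first estimate holds for $j=0$. Assume it for $j$ and put $d_k:=\|\mathbf P(\mathbf v^k-\mathbf u)\|$. Since $\mathbf{PQ}=\mathbf P$, we have $d_0\le\varepsilon_j$.

The vector $\mathbf v^{k+1}$ is within $5\delta_j$ of $\mathbf v^k-\alpha\mathbf R(\mathbf v^k)$. As long as $d_k\le2\varepsilon_j$, (3.2) applies and gives $d_{k+1}\le\varrho d_k+5\delta_j$. By induction,
$$d_k\le\Big(\varrho^k+\frac1{40K}\Big)\varepsilon_j\le2\varepsilon_j.$$
Hence $\|\mathbf Q(\mathbf v^m-\mathbf u)\|\le Kd_m\le\varepsilon_j/20$, which gives the second estimate. Coarsening adds at most $4\varepsilon_j/10$, which gives the first estimate for $j+1$. Finally, $\|\mathbf v^0\|\le2\varepsilon_0$, and each inner step changes the iterate by at most $\alpha\Lambda d_k+5\delta_j\le3\varepsilon_0$. □

From here on, constants may depend on $s$, the frame, the operators, the constants in the assumptions and an upper bound for $\varepsilon_0$. They do not depend on the tolerances or on $\|\mathbf u\|_s$.

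## 4 The Building Blocks

For finitely supported $\mathbf v$, let the *block* $\mathbf v^{(k)}$, $k\ge0$, contain the entries of ranks $2^k,\dots,2^{k+1}-1$ in order of decreasing modulus. The $n$-th largest of $N$ numbers can be found in $O(N)$ operations [4]. By repeated halving, all blocks are therefore found in $O(\#\operatorname{supp}\mathbf v)$ operations. Moreover,
$$\|\mathbf v^{(k)}\|\le\sigma_{2^k-1}(\mathbf v)\le2^{-ks}\|\mathbf v\|_s. \tag{4.1}$$

### 4.1 Near-Best Trees and Coarsening

**Lemma 4.1** *Let $\mathbf w$ be finitely supported and $\eta>0$. Let $n^*$ be the least size of a tree $T^*$ with $\|\mathbf w-\mathbf w_{T^*}\|\le\eta$. Then a tree $T$ with $\|\mathbf w-\mathbf w_T\|\le2\eta$ and $\#T\le4n^*$ can be computed in $O(1+\#\operatorname{supp}\mathbf w+n^*)$ operations.*

**Proof:** If $\|\mathbf w\|\le\eta$, return the empty tree. Otherwise perform the following pass for $n=1,2,4,\dots$.

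Put $\theta:=\eta^2/n$. Let $x_\lambda:=w_\lambda^2$ if $w_\lambda$ is among the $n$ largest entries and $|\lambda|<j_0+n$, and let $x_\lambda:=0$ otherwise. From fine to coarse, compute the loads
$$y_\lambda:=x_\lambda+\sum_{\mu\text{ child of }\lambda}(y_\mu-\theta)_+.$$
Thus each index keeps $\min\{y_\lambda,\theta\}$ and passes the excess to its parent. Call $\lambda$ *full* if $y_\lambda\ge\theta$. Let $T_n$ be the tree of full indices all of whose ancestors are full. Abandon the pass as soon as more than $2n$ full indices have appeared. If it is completed and $\|\mathbf w\|^2-\|\mathbf w_{T_n}\|^2\le4\eta^2$, return $T_n$.

A pass visits only indices with $x_\lambda>0$ and parents of full indices, on at most $n$ levels. It therefore costs $O(n)$. Since the first power of two with $n\ge n^*$ is less than $2n^*$, it remains to show that a pass with $n\ge n^*$ succeeds.

For a tree $T$, let $\partial T$ consist of the indices outside $T$ which are roots or have their parent in $T$. Summing the definition of the loads over $L\setminus T$ gives the conservation identity
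$$\sum_{\lambda\notin T}\min\{y_\lambda,\theta\}=\sum_{\lambda\notin T}x_\lambda-\sum_{\lambda\in\partial T}(y_\lambda-\theta)_+. \tag{4.2}$$
Taking $T=T^*$ yields
$$\sum_{\lambda\in L}\min\{y_\lambda,\theta\}\le\theta n^*+\eta^2\le2\eta^2.$$
So at most $2n$ indices are full. No index in $\partial T_n$ is full, so (4.2) with $T=T_n$ gives $\sum_{\lambda\notin T_n}x_\lambda\le2\eta^2$.

The entries which are not among the $n$ largest have squared norm at most $\eta^2$. So do those of level at least $j_0+n$, because they lie outside $T^*$. Altogether $\|\mathbf w-\mathbf w_{T_n}\|^2\le4\eta^2$. □

We define $\mathbf{COARSE}[\eta,\mathbf w]$ by Lemma 4.1 with tolerance $2\eta$.

**Lemma 4.2** *Let $\mathbf z\in\mathcal A^s$, $\|\mathbf w-\mathbf z\|\le\eta$ and $N:=(\|\mathbf z\|_s/\eta)^{1/s}$. Then $\mathbf{COARSE}[\eta,\mathbf w]$ costs $O(1+\#\operatorname{supp}\mathbf w+N)$, and its output satisfies $\#T\le4N$ and $\|\mathbf w_T\|_s\lesssim\|\mathbf z\|_s$.*

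**Proof:** We have $\sigma_{\lfloor N\rfloor}(\mathbf w)\le\sigma_{\lfloor N\rfloor}(\mathbf z)+\eta\le2\eta$, so Lemma 4.1 applies with $n^*\le N$. For $n\ge\#T$ we have $\sigma_n(\mathbf w_T)=0$. For $n<\#T$ we have $\sigma_n(\mathbf w_T)\le\sigma_n(\mathbf z)+5\eta$ and $(n+1)^s\eta\le4^s\|\mathbf z\|_s$. □

### 4.2 Application of Matrices

**Lemma 4.3** *For $s^*$-compressible $\mathbf B$, the routine $\mathbf{APPLY}[\eta,\mathbf B,\mathbf v]$ can be realized with cost and output size $\lesssim1+\#\operatorname{supp}\mathbf v+(\|\mathbf v\|_s/\eta)^{1/s}$.*

**Proof:** Let $\mathbf v\ne\mathbf 0$ have blocks $\mathbf v^{(0)},\dots,\mathbf v^{(k_0)}$. For $J\ge k_0$, the vector $\sum_k\mathbf B_{J-k}\mathbf v^{(k)}$ is computed in $O(\sum_k\alpha_{J-k}2^J)=O(2^J)$ operations. By (4.1), its distance from $\mathbf{Bv}$ is at most
$$E_J:=\sum_{k\le k_0}C_{J-k}\|\mathbf v^{(k)}\|\lesssim2^{-Js}\|\mathbf v\|_s.$$
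Take the least $J\ge k_0$ with $E_J\le\eta$. Then $2^J$ obeys the asserted bound, and finding $J$ costs $O((J+1)^2)\lesssim2^J$. □

### 4.3 The Nonlinear Term I: Prediction

Let $\mathbf v\ne\mathbf 0$ be supported in a tree $T$, and let $\eta>0$. Define the threshold $\tau$ and the depths $k_\mu$, $\mu\in T$, by
$$\tau^{2-q}\|\mathbf v\|_{\ell_q}^q=\eta^2,\qquad k_\mu:=\min\{k\in\mathbb N_0:\ |v_\mu|2^{-\gamma k}\le\tau\}.$$
The predicted set $T^+$ consists of the roots and of all $\lambda$ such that
$$\lambda\sim\mu\quad\text{and}\quad|\lambda|\le|\mu|+k_\mu\qquad\text{for some }\mu\in T.$$
For $\mathbf v=\mathbf 0$ we take the roots only. Assumption 2.1 shows that the next lemma is trivial in that case.

**Lemma 4.4** *The set $T^+$ is a tree, and*
$$\|\mathbf G(\mathbf v)-\mathbf G(\mathbf v)_{T^+}\|\lesssim C_G(\|\mathbf v\|)\,\eta.$$
*Its size and the cost of computing it are $\lesssim N:=1+\#T+(\|\mathbf v\|_s/\eta)^{1/s}$.*

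**Proof:** By (2.2), $T^+$ is a tree. If $\lambda\notin T^+$, then $|\lambda|-|\mu|>k_\mu$ for every $\mu\in T$ with $\mu\sim\lambda$. We square the estimate in Assumption 2.1, replace the maximum by a sum and use (2.3). Since $2\gamma-d=\gamma(2-q)>0$,
$$C_G(\|\mathbf v\|)^{-2}\sum_{\lambda\notin T^+}|\mathbf G(\mathbf v)_\lambda|^2\lesssim\sum_{\mu\in T}|v_\mu|^2\sum_{k>k_\mu}2^{(d-2\gamma)k}\lesssim\sum_{\mu\in T}|v_\mu|^q\big(|v_\mu|2^{-\gamma k_\mu}\big)^{2-q}\le\eta^2.$$

If $\lambda\sim\mu\in T$ and $|\lambda|<|\mu|$, then $\lambda$ is also a neighbor of the ancestor of $\mu$ on level $|\lambda|$, which belongs to $T$. So it suffices to list, for each $\mu\in T$, the neighbors with $0\le|\lambda|-|\mu|\le k_\mu$. This is done by descending from the neighbors on the level of $\mu$. By (2.3) and the minimality of $k_\mu$, size and cost are at most a multiple of
$$1+\sum_{\mu\in T}2^{dk_\mu}\lesssim1+\#T+\tau^{-q}\|\mathbf v\|_{\ell_q}^q=1+\#T+(\|\mathbf v\|_{\ell_q}/\eta)^{1/\bar s}.$$
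Finally, Hölder's inequality on each block, (4.1) and $s<\bar s$ give
$$\|\mathbf v\|_{\ell_q}^q\le\sum_{2^k\le N}\big(2^{k(\bar s-s)}\|\mathbf v\|_s\big)^q\lesssim\big(N^{\bar s-s}\|\mathbf v\|_s\big)^q\le(N^{\bar s}\eta)^q.\qquad\square$$

**Corollary 4.5** *For $\mathbf z\in\mathcal A^s$ we have $\|\mathbf G(\mathbf z)\|_s\lesssim\|\mathbf z\|_s+\|\mathbf G(\mathbf 0)\|$, with a constant depending on an upper bound for $\|\mathbf z\|$.*

**Proof:** For $\mathbf z=\mathbf 0$, note that $\mathbf G(\mathbf 0)$ is supported on the roots. Otherwise, let $\mathbf v=\mathbf z_T$ attain $\sigma_n(\mathbf z)$ and put $\eta:=(n+1)^{-s}\|\mathbf z\|_s$. Since $\|\mathbf v\|_s\le\|\mathbf z\|_s$, Lemma 4.4 gives $\#T^+\le C(n+1)$. By Lipschitz continuity, $\|\mathbf G(\mathbf z)-\mathbf G(\mathbf v)_{T^+}\|\lesssim\eta$.

This bounds $\sigma_{n'}(\mathbf G(\mathbf z))$ as required for all $n'\ge C$. For $n'<C$, use $\|\mathbf G(\mathbf z)\|\lesssim\|\mathbf G(\mathbf 0)\|+\|\mathbf z\|$. □

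For completeness we verify the assumptions on $G$, following [9].

**Lemma 4.6** *Let $r\ge1$ be an integer, $p\ge0$, and let $G\in C^r(\mathbb R)$ satisfy $|G^{(l)}(x)|\lesssim(1+|x|)^{(p-l)_+}$ for $0\le l\le r$. If $t<d/2$, assume $\max\{p,r\}\le(d+2t)/(d-2t)$. Suppose that the wavelets have the smoothness and cancellation properties*
$$\|D^\beta\psi_\lambda\|_{L_\infty(\Omega)}\lesssim2^{(|\beta|+d/2)|\lambda|}\quad(|\beta|\le r),$$
$$|\langle g,\psi_\lambda\rangle|\lesssim2^{-(r+d/2)|\lambda|}\,|g|_{W^r_\infty(B_\lambda\cap\Omega)}\quad(|\lambda|>j_0).$$
*Then $G:H\to H'$ is Lipschitz on bounded sets, and Assumption 2.1 holds with $\gamma=r+t+d/2$.*

**Proof:** We have $|G(x)-G(y)|\lesssim(1+|x|+|y|)^{(p-1)_+}|x-y|$. Hölder's inequality and the embedding $H\subset L_{1+\max\{p,1\}}(\Omega)$ give the first claim.

Fix $\lambda$, and put $v:=S\mathbf v$ and $b:=\max_{\mu\sim\lambda}2^{\gamma|\mu|}|v_\mu|$. By cancellation, it suffices to show $|G(v)|_{W^r_\infty(B_\lambda\cap\Omega)}\lesssim b$, where constants may depend on $\|\mathbf v\|$. Let $a:=d/2-t$ if $t<d/2$, and otherwise let $a>0$ be small. In both cases $a<t+d/2$ and $a\max\{p,r\}\le t+d/2$. On $B_\lambda\cap\Omega$, for $|\beta|\le r$,
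$$|D^\beta v|\lesssim\sum_{j\ge0}2^{(|\beta|+a)j}\min\{\|\mathbf v\|,b2^{-\gamma j}\}\lesssim\min\{b,\ b^{(|\beta|+a)/\gamma}\},$$
because $0<|\beta|+a<\gamma$.

A derivative of $G(v)$ of order $r$ is a sum of terms $G^{(l)}(v)\prod_{i=1}^lD^{\beta_i}v$ with $1\le l\le r$ and $\sum_i|\beta_i|=r$. If $b\le1$, each term is $\lesssim b$. If $b\ge1$, each is $\lesssim b^{(r+a\max\{p,l\})/\gamma}\le b$. □

## 5 The Nonlinear Term II: Computation of the Coefficients

Let $T^+$ be the predicted tree, and let $U_j$ be the union of the balls $B_\lambda$ with $\lambda\in T^+$ and $|\lambda|=j$. By (2.2), $U_{j+1}\subset U_j$.

Call a generator index $\nu$ *inner* if $B_\nu$ meets $U_{|\nu|}$. Call it *terminal* if it is not inner but lies in the mask of an inner index or of an element of $T^+$. There are $O(\#T^+)$ indices of either kind. As in [1, 14], quadrature is needed only outside the tree: a terminal generator meets no wavelet from $T^+$ of the same or a finer level, on any patch.

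The routine $\mathbf{RECOVER}$ consists of three steps.

1. For terminal $\nu$, compute by quadrature an approximation $\tilde c_\nu$ of $\langle G(S\mathbf v),\phi_\nu\rangle$.
2. For inner $\nu$, from fine to coarse, set $\tilde c_\nu:=\sum_{\nu'}m_{\nu\nu'}\tilde c_{\nu'}$.
3. Return the vector $\mathbf w$ supported in $T^+$ with $w_\lambda:=2^{-t|\lambda|}\sum_{\nu'}m_{\lambda\nu'}\tilde c_{\nu'}$.

Apart from the quadrature, this costs $O(\#T^+)$.

**Lemma 5.1** *Suppose that $\tilde c_\nu=\langle\tilde g,\phi_\nu\rangle+e_\nu$ for all terminal $\nu$, where $\tilde g\in H'$. Then*
$$\|\mathbf w-\mathbf G(\mathbf v)_{T^+}\|\lesssim\|G(S\mathbf v)-\tilde g\|_{H'}+\|\mathbf e\|. \tag{5.1}$$

**Proof:** If $\mathbf e=\mathbf 0$, the refinement relations give $\mathbf w=(S^*\tilde g)_{T^+}$, and (5.1) follows from the boundedness of $S^*$. By linearity, it remains to show $\|\mathbf w\|\lesssim\|\mathbf e\|$ when $\tilde g=0$. We may consider one patch at a time.

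Extend $\mathbf e$ by zero. For inner $\nu$ put $a_\nu:=\tilde c_\nu$ and $h_\nu:=\sum_{\nu'}m_{\nu\nu'}e_{\nu'}$. For all other $\nu$ put $a_\nu=h_\nu=0$. Then $\|\mathbf h\|\lesssim\|\mathbf e\|$. By (2.2), the mask of an index which is not inner contains no inner index. Hence
$$a_\nu=h_\nu+\sum_{\nu'}m_{\nu\nu'}a_{\nu'}\quad\text{for all }\nu.$$
With $g_l:=\sum_{|\nu|=l}h_\nu\tilde\phi_\nu$, biorthogonality and induction from fine to coarse give
$$a_\nu=\Big\langle\sum_{l\ge|\nu|}g_l,\ \phi_\nu\Big\rangle. \tag{5.2}$$

If $g_l(x)\neq0$, then $x\in\operatorname{supp}\tilde\phi_\nu$ for an inner $\nu$ of level $l$ with a terminal $\nu'$ in its mask. The ball $B_\nu$ meets $U_l$. The ball $B_{\nu'}$ misses $U_{l+1}$, and $|x-x_{\nu'}|\le\omega2^{-l}/4$. Therefore
$$\operatorname{dist}(x,U_l)<2\omega2^{-l},\qquad\operatorname{dist}(x,U_{l+1})\ge\omega2^{-l}/4.$$
If also $g_{l'}(x)\ne0$ with $l'>l$, then $U_{l'}\subset U_{l+1}$ forces $l'\le l+2$. So at most three of the $g_l$ are nonzero at any point, and $\|\sum_{l\ge j}g_l\|_{L_2}\lesssim\|\mathbf h\|$ for every $j$.

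By (5.2) and stability, the numbers $\tilde c_\nu=a_\nu+e_\nu$ on any one level have norm $\lesssim\|\mathbf e\|$. The entries of $\mathbf w$ on level $j$ thus have norm $\lesssim2^{-tj}\|\mathbf e\|$. Summation over $j$ completes the proof. □

**Assumption 5.1** *The quadrature has constant cost per terminal index and is sufficiently precise in the following sense. If $T^+$ was predicted with tolerance $\eta$, then the right-hand side of (5.1) is $\lesssim\eta$ for some choice of $\tilde g$ and $\mathbf e$, uniformly for bounded $\|\mathbf v\|$.*

The quadrature error may thus be measured in $\ell_2$, or in the dual norm, or be split between the two.

Let $\mathbf{EVAL}[\eta,\mathbf v]$ consist of the prediction, with a suitable constant multiple of $\eta$ as tolerance, followed by $\mathbf{RECOVER}$. Lemmas 4.4 and 5.1 give the following.

**Corollary 5.2** *For $\mathbf v$ supported in a tree $T$, the routine $\mathbf{EVAL}[\eta,\mathbf v]$ approximates $\mathbf G(\mathbf v)$ within $\eta$. Its cost and output size are $\lesssim1+\#T+(\|\mathbf v\|_s/\eta)^{1/s}$, uniformly for bounded $\|\mathbf v\|$.*

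## 6 Optimality of SOLVE

**Theorem 6.1** *In the setting of Section 2, let Assumptions 2.1–2.3 and 5.1 hold, and let $0<s<\min\{s^*,(2\gamma-d)/(2d)\}$. Suppose that (2.1) has a solution $u=S\mathbf u$ with $\mathbf u\in\mathcal A^s$. Then, for every $\varepsilon>0$, the output of Algorithm 1 is supported in an aggregated tree and satisfies*
$$\|\mathbf{Qu}-\mathbf u_\varepsilon\|\le\varepsilon,\qquad\|u-S\mathbf u_\varepsilon\|_H\lesssim\varepsilon,$$
$$\#\operatorname{supp}\mathbf u_\varepsilon\lesssim\varepsilon^{-1/s}\|\mathbf u\|_s^{1/s},\qquad\|\mathbf u_\varepsilon\|_s\lesssim\|\mathbf u\|_s.$$
*The number of operations in the iteration is $\lesssim\varepsilon^{-1/s}(\|\mathbf u\|_s+\|\mathbf G(\mathbf 0)\|)^{1/s}$. If $\mathbf u\neq\mathbf 0$ or $\mathbf G(\mathbf 0)=\mathbf 0$, it is therefore at most $C\varepsilon^{-1/s}\|\mathbf u\|_s^{1/s}$ with $C$ independent of $\varepsilon$.*

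**Proof:** The error bounds follow from Lemma 3.1 and $S\mathbf Q=S$. If $\varepsilon\ge\varepsilon_0$, no iteration takes place and $\mathbf u_\varepsilon=\mathbf 0$. So let $\varepsilon<\varepsilon_0$.

By Lemma 3.1, we may apply Lemma 4.2 with $\mathbf w=\mathbf z^j$ and $\mathbf z=\mathbf{Qu}$. Since $\|\mathbf{Qu}\|_s\lesssim\|\mathbf u\|_s$, we find that
$$\mathbf u^{j+1}\text{ is supported in a tree of size}\lesssim(\|\mathbf u\|_s/\varepsilon_j)^{1/s},\qquad\|\mathbf u^{j+1}\|_s\lesssim\|\mathbf u\|_s. \tag{6.1}$$
The constants here do not depend on the preceding steps. Since $\varepsilon_j>\varepsilon$ in the last cycle, this proves the bounds on the output.

To count operations, put $M:=\|\mathbf u\|_s+\|\mathbf G(\mathbf 0)\|$ and $N_j:=(M/\varepsilon_j)^{1/s}$. From $\|\mathbf f-\mathbf G(\mathbf 0)\|=\|\mathbf R(\mathbf 0)\|\le\Lambda\|\mathbf u\|$ we get $\varepsilon_0\lesssim M$, so $N_j\gtrsim1$. From $\mathbf f=\mathbf{AQu}+\mathbf G(\mathbf{Qu})$, Assumption 2.2 and Corollary 4.5 we get $\|\mathbf f\|_s\lesssim M$.

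All tolerances in cycle $j$ are comparable to $\varepsilon_j$, and all $\mathbf v^k$ are bounded in $\ell_2$ by Lemma 3.1. We claim that, for $0\le k\le m$,
$$\mathbf v^k\text{ is supported in a tree of size}\lesssim N_j,\qquad\|\mathbf v^k\|_s\lesssim M. \tag{6.2}$$
For $k=0$ this follows from (6.1), or from $\mathbf u^0=\mathbf 0$.

Suppose that (6.2) holds for $k$. By Lemma 4.3, Corollary 5.2 and Assumption 2.3, the cost and the support size of $\mathbf r^k$ are $\lesssim N_j$. The vector $\mathbf v^k-\alpha\mathbf r^k$ lies within $\delta_j$ of $\mathbf z:=\mathbf v^k-\alpha\mathbf R(\mathbf v^k)$. Assumption 2.2 and Corollary 4.5 give $\|\mathbf z\|_s\lesssim M$. Lemma 4.2 now yields (6.2) for $k+1$, at cost $\lesssim N_j$. The constants grow only $m$ times, and $m$ is fixed.

By Lemmas 4.3 and 4.2, step 2 also costs $\lesssim N_j$. The total cost is bounded by a multiple of the geometric sum
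$$\sum_{j:\ \varepsilon_j>\varepsilon}N_j\lesssim(M/\varepsilon)^{1/s}.\qquad\square$$

**Remark 6.1** These are the three estimates of [14, Theorem 6.2], for the same scheme of Richardson steps, projection and coarsening, with different subroutines and parameters. Several points which are implicit there are explicit here.

- The restriction $s<(2\gamma-d)/(2d)$ is that of [14, Theorem 4.1], on which Theorem 6.2 of that paper relies.
- The term $\|\mathbf G(\mathbf 0)\|$ corresponds to the summand $1$ in [14, Theorem 6.1], which is afterwards absorbed into the constant. We include $n=0$ in $\|\cdot\|_s$ so that it is a quasi-norm.
- The cost condition on the quadrature is [14, Remark 5.1]. Its accuracy is described there only as sufficient, and the proof of [14, Lemma 5.4] bounds the quadrature error by the prediction error. Assumption 5.1 is our formulation of this requirement, not a transcription of the localized norms used there. It enters only through Corollary 5.2, so any other recovery scheme with that guarantee may be substituted, together with its own quadrature hypothesis.

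As in [14], the compressibility of $\mathbf Q$ and its boundedness on $\mathcal A^s$ remain hypotheses.
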